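\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{When Is Feedback Irrelevant in Dynamic All-Pay Auctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Yan and Zeidel show that partitional feedback does not affect payoffs in a two-player, two-stage all-pay auction, for sequential equilibria with pure first-stage bids. We extend this to every Nash equilibrium, mixed or pure, with any finite number of identical players, stages and commonly valued prizes. Feedback consists of public reports, possibly noisy and adaptive, drawn separately for each player from her cumulative bid. Noise before the last round of reports must satisfy a domination condition, which is vacuous with two stages. Every player then earns zero, and expected bids add up to the value of the prizes. With two players and two stages, we prove the same for every Nash equilibrium under rank feedback. Two examples mark the limits of irrelevance. A public signal that depends jointly on both bids can give both players positive payoffs in a sequential equilibrium of the two-stage auction. With three stages, the domination condition cannot be dropped.
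\end{abstract}

\section{Introduction}

In many contests, effort accumulates over time and the organizer decides what to announce along the way. A procurement agency can publish progress reviews, and a prediction platform can post scores computed on a test sample. Such announcements might discourage those who are behind or provoke those who are close. An organizer therefore wants to know whether they change total effort.

Goel, Yan and Zeidel \cite{GYZ} give a negative answer for an all-pay auction with two identical players and two stages. They let the auctioneer announce the cell of a partition in which each first-stage bid lies, and they assume that each cell has a smallest element. Their main theorem says that both players and the auctioneer earn zero in every sequential equilibrium whose first-stage bids are pure. They reach the same conclusion when the auctioneer announces who is ahead.

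The restriction to pure first-stage bids is a substantial one. In such an equilibrium each player already knows her rival's first-stage bid, so feedback tells her nothing about it on the path of play. Feedback becomes informative only when early bids are random. The last stage is then an auction with privately known head starts, and such auctions can leave positive rents \cite{Seel}.

In this paper, we show that irrelevance survives informative feedback. Theorem \ref{thm:main} covers every Nash equilibrium, with any finite number of identical players, stages and commonly valued prizes. It applies to \emph{individual} feedback policies, which publish a separate report on each player's cumulative bid. Reports may be noisy and may depend on earlier reports. With two stages no further condition is needed. With more stages, the noise before the last round of reports must be dominated by a finite measure, as is the case for Gaussian noise or finitely many messages. Under these conditions every player earns zero. The proof does not solve for the equilibria. It shows that a player whose cumulative bid is as high as her rivals think possible earns no rent, and carries this property back to the first stage.

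Rank feedback is not an individual policy, because it makes the players' private information correlated. Theorem \ref{thm:rank} shows, by a different argument, that with two players and two stages it also gives zero payoffs in every Nash equilibrium.

Irrelevance does not extend to all feedback. Proposition \ref{prop:joint} constructs a symmetric public policy for the auction of \cite{GYZ}, together with a sequential equilibrium in which each player earns $1/75$ of the prize. Proposition \ref{prop:noise} constructs a three-stage individual policy that violates the domination condition, together with a Nash equilibrium in which one player earns $1/6$.

\subsection*{Literature review}

Rent dissipation in static all-pay auctions is well understood. Baye, Kovenock and de Vries \cite{BKV} treat a single prize, and Barut and Kovenock \cite{BK} treat identical players with arbitrary prizes. Our analysis of the last stage adapts the familiar arguments about ties and lowest bids in these papers and in Siegel \cite{Siegel09}. Konrad \cite{Konrad} and Siegel \cite{Siegel14} study commonly known head starts. Seel \cite{Seel} solves a two-player auction in which one head start is private and exogenous, and determines when it yields an information rent. Both of our examples use continuation games of that kind.

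The closest paper on dynamic contests is \cite{GYZ}, from which we take the model and the question. We strengthen its payoff theorem, and we do not attempt an analogue of its description of equilibrium strategies. Hirata \cite{Hirata} studies early commitment of bids under complete information and asymmetric valuations. Aoyagi \cite{Aoyagi} and Ederer \cite{Ederer} study feedback when output is noisy, whereas here noise affects only the reports. Hinnosaar \cite{Hinnosaar} studies disclosure when players move once, in sequence. Deng, Fu, Li and Wu \cite{DFLW} study rent dissipation in contests made of separate battles.

Pavlov \cite{Pavlov} studies correlation in static all-pay auctions. With two symmetric bidders, he shows that correlated equilibria give the Nash payoffs when there is no reserve price, but can give more when there is one. Proposition \ref{prop:joint} borrows the idea behind the latter result, with sunk first-stage bids in the role of the reserve price.

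Section 2 sets up the model, Section 3 contains the results, and Section 4 lists some open questions. Proofs that are not in the text are in the appendix.

\section{Model}

\subsection{Multi-stage all-pay auction}

There are $n\ge2$ risk-neutral players, $T\ge2$ stages, and prizes with known common values
\[
1=v_1\ge v_2\ge\dots\ge v_n=0.
\]
In stage $t$, the players simultaneously choose bids $b_{it}\in[0,1]$. We call $x_{it}=b_{i1}+\dots+b_{it}$ the \emph{score} of player $i$, with $x_{i0}=0$, and we call $x_{iT}$ her \emph{total}. The player with the $k$th highest total receives $v_k$, with ties broken uniformly at random. A player's payoff is her prize minus her total. The auction of \cite{GYZ} is the case $n=T=2$.

\subsection{Feedback policy}

After each stage $t<T$, the auctioneer publishes a signal according to a rule announced in advance. The \emph{public history} $h_t$ lists the signals published before stage $t$. A player observes only the public history and her own bids. All signal spaces are standard Borel, and all policies and strategies are Borel measurable.\footnote{Measurability is needed to define the payoffs of mixed strategies. For the pure first-stage bids considered in \cite{GYZ}, Lemma \ref{lem:last} below gives zero payoffs under any partition, measurable or not.}

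\begin{definition}
A feedback policy is \emph{individual} if the signal after stage $t$ consists of one report for each player $i$, made up of
\begin{enumerate}
\item a \emph{cell} $\cP_{it}(h_t,x_{it})$, where $\cP_{it}$ is a deterministic function, and
\item a \emph{message} drawn from a distribution $K_{it}(\cdot\mid h_t,x_{it})$.
\end{enumerate}
The messages are drawn independently across players.
\end{definition}

Every player sees every report, including her own. We place no restriction on the cells, or on the messages sent after stage $T-1$. Earlier messages are subject to the following condition.

\begin{assumption}\label{ass:dom}
For each $t\le T-2$, player $i$ and public history $h_t$, there is a finite measure $\rho$ such that $K_{it}(\cdot\mid h_t,x)\le\rho(\cdot)$ for all $x\in[0,t]$.
\end{assumption}

The following individual policies satisfy Assumption \ref{ass:dom} for every $T$.
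\begin{enumerate}
\item Partitions. There are no messages, and the auctioneer announces the cell in which each score lies. This includes no feedback, full feedback and cutoff feedback. Cells need not have a smallest element, and partitions may vary with the player, stage and public history.
\item Noisy grades. Each message takes finitely many values, with probabilities that depend arbitrarily on the score. Here $\rho$ is counting measure.
\item Noisy scores. Each message is the score plus Gaussian noise with density $f$. Here $\rho$ has the integrable density $m\mapsto\max_{x\in[0,t]}f(m-x)$.
\end{enumerate}

\subsection{Equilibrium and total bids}

A strategy $\beta_i$ gives a distribution over player $i$'s bid in each stage, as a function of the public history and her earlier bids. Let $u_i(\beta)$ be her expected payoff under the profile $\beta$. The auctioneer's expected profit is
\[
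\pi(\beta)=\E\Big[\sum_i x_{iT}\Big]-\sum_k v_k=-\sum_i u_i(\beta).
\]
We study Nash equilibria. Our theorems therefore apply to all perfect Bayesian and sequential equilibria, whatever the beliefs off the path.

A Nash equilibrium exists under every policy. Let everyone ignore the feedback, bid zero before stage $T$, and then draw a bid from the distribution $F$ on $[0,1]$ defined by
\[
\sum_{k=1}^n v_k\binom{n-1}{k-1}F(z)^{n-k}(1-F(z))^{k-1}=z.
\]
This is the symmetric static equilibrium \cite{BK}. Every total in $[0,1]$ earns zero against it, and larger totals earn less.

\section{Theoretical Results}

We first state and prove the irrelevance theorem for individual policies. We then turn to rank feedback and to the two counterexamples.

\subsection{Irrelevance result}

\begin{theorem}\label{thm:main}
Consider any $n\ge2$, $T\ge2$ and prizes $1=v_1\ge\dots\ge v_n=0$. Under any individual feedback policy that satisfies Assumption \ref{ass:dom}, every Nash equilibrium $\beta$ has
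\[
u_1(\beta)=\dots=u_n(\beta)=0\quad\text{and}\quad\pi(\beta)=0.
\]
In particular, when $T=2$ this holds under every individual policy.
\end{theorem}

Theorem 1 of \cite{GYZ} is the case of two players, two stages, a partition whose cells have smallest elements, and a sequential equilibrium with pure first-stage bids.

A player can secure a nonnegative payoff by never bidding, so the task is to bound payoffs from above. We cannot do this separately at each information set, because continuation payoffs may be positive. For example, a player with a low score may benefit from rivals who fear that her score is high. We show instead that she is never publicly known to have a continuation payoff bounded above zero.

\subsection{Equilibrium properties}

The first step is to note that individual feedback keeps private information independent.

\begin{lemma}\label{lem:indep}
Fix an individual policy and a strategy profile. Conditional on $h_t$, the bid sequences $(b_{j1},\dots,b_{jt})$, $j=1,\dots,n$, are independent. The conditional law of player $j$'s sequence has a Borel version that depends only on the policy and $\beta_j$.
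\end{lemma}

Fix a Nash equilibrium and a player $i$. By Lemma \ref{lem:indep}, she faces a Markov decision problem whose state is the public history and her own score. Let $G_i(h,z)$ be her expected prize if her total is $z$ and $h_T=h$. Define, by backward induction,
\begin{align*}
W_T(h,z)&=G_i(h,z)-z,\\
V_t(h,x)&=\sup_{z\in[x,x+1]}W_t(h,z),\\
W_t(h,z)&=\E\big[V_{t+1}((h,s),z)\big]\qquad(t<T).
\end{align*}
In the last line, $s$ is the signal after stage $t$. Player $i$'s report is generated by the score $z$. The other reports are independent of hers, and their law does not depend on $z$. Thus $V_t$ is the value of entering stage $t$ with score $x$, and $W_t$ is the value of moving to score $z$. Both are net of sunk bids.

We use a standard fact about finite-horizon Borel decision problems with bounded payoffs \cite[Chapter 8]{BS}. The functions given by backward induction are universally measurable and equal the optimal values, and universally measurable $\varepsilon$-optimal policies exist. From a fixed initial state, such a policy agrees almost surely with a Borel one. Hence $V_1(\emptyset,0)=u_i$. The difference $V_1(\emptyset,0)-u_i$ is also the expected sum of the nonnegative terms $V_t(h_t,x_{i,t-1})-W_t(h_t,x_{it})$. It follows that
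\begin{equation}\label{eq:opt}
W_t(h_t,x_{it})=V_t(h_t,x_{i,t-1})\quad\text{almost surely, for every }t.
\end{equation}
Moreover $-z\le W_t(h,z)\le1-z$, so a move from $x$ to $z>x+1$ would be worse than staying at $x$. Therefore
\begin{equation}\label{eq:mono}
V_t(h,x)=\sup_{z\ge x}W_t(h,z),\quad\text{which is nonincreasing in }x.
\end{equation}

In the last stage, a player may be unable to lower her total, but she can always raise it. The next lemma uses only these upward deviations.

\begin{lemma}\label{lem:last}
Let $Z_1,\dots,Z_n$ be independent, bounded, nonnegative totals, and let $G_j(z)$ be player $j$'s expected prize from total $z$ against the others. Suppose that for each $j$, almost surely,
\[
G_j(Z_j)-Z_j\ge G_j(z)-z\quad\text{for all }z\ge Z_j.
\]
Then $\essinf\,[G_i(Z_i)-Z_i]\le0$ for every player $i$.
\end{lemma}

The idea is that some player $j$ wins nothing at her lowest totals. She could instead outbid the highest total of any player $i$, and she would then do at least as well as $i$ does there. So $i$ earns no rent at her highest totals.

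The key step extends this conclusion to all earlier stages.

\begin{proposition}\label{prop:top}
Fix an individual policy satisfying Assumption \ref{ass:dom}, a Nash equilibrium and a player $i$. For every $t$ and almost every public history $h$,
\[
\essinf\,\big[W_t(h,x_{it})\mid h_t=h\big]\le0.
\]
\end{proposition}

To see why, suppose that player $i$ has a highest possible score in stage $t$, and that she chooses it with positive probability. Whatever report it generates, it remains her highest possible score given that report. By \eqref{eq:mono}, it has the lowest continuation value, which is nonpositive by induction. The difficulty is that a highest score need not exist, and nearby scores may generate very different reports. Assumption \ref{ass:dom} is used to deal with this case.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:opt}, $W_1(\emptyset,x_{i1})=V_1(\emptyset,0)=u_i$ almost surely. Proposition \ref{prop:top} with $t=1$ gives $u_i\le0$. Never bidding gives a nonnegative payoff, so $u_i=0$. This holds for every $i$, and hence $\pi=0$.
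\end{proof}

\subsection{Rank feedback}

Let $n=T=2$. Under \emph{rank feedback}, the player with the higher first-stage bid is publicly named the leader and the other the laggard, with a fair coin deciding ties. Proposition 3 of \cite{GYZ} gives zero payoffs in sequential equilibria with pure first-stage bids. Both restrictions can be removed.

\begin{theorem}\label{thm:rank}
With two players and two stages, every Nash equilibrium $\beta$ under rank feedback has $u_1(\beta)=u_2(\beta)=\pi(\beta)=0$.
\end{theorem}

Lemma \ref{lem:indep} fails here, because what a player learns from her rank depends on her own bid. The proof uses the fact that beliefs are nested: a leader with a higher bid faces all the laggards that a leader with a lower bid faces, and some more. We first show that a player's highest first-stage bids earn no rent when she leads. This settles the payoff of the player whose bids reach highest. Her incentives in the first stage then imply that her rival's highest bids also earn no rent when they lag.

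\subsection{Limits of irrelevance}

Theorems \ref{thm:main} and \ref{thm:rank} might suggest that all public feedback is irrelevant, at least with two players and two stages. This is false once the signal may depend on the two bids jointly.

\begin{proposition}\label{prop:joint}
Let $n=T=2$. There is a symmetric policy that publishes a random signal of the pair of first-stage bids and admits a symmetric sequential equilibrium with
\[
u_1=u_2=\tfrac1{75}\quad\text{and}\quad\pi=-\tfrac2{75}.
\]
\end{proposition}

In this equilibrium each player mixes over three first-stage bids. One kind of signal pools a player's three bids against a rival known to have bid zero, which gives rents to the two lower bids. Another signal correlates the players' beliefs and gives a rent to the highest bid, which individual feedback can never do. The signal probabilities make the three rents equal.

The condition on noise in Theorem \ref{thm:main} cannot be removed either.

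\begin{proposition}\label{prop:noise}
Let $n=2$ and $T=3$. There is an individual policy, violating Assumption \ref{ass:dom}, that admits a Nash equilibrium with $u_1=1/6$, $u_2=0$ and $\pi=-1/6$.
\end{proposition}

Here player 1 mixes over an increasing sequence of first-stage bids. Each is pooled with the next one half of the time, and she earns a rent whenever hers is the lower bid in the pool.

\section{Conclusion}

Among identical players, public reports on individual scores cannot change equilibrium payoffs or expected total bids, provided that early noise is dominated. This holds for all Nash equilibria and for any finite number of players, stages and prizes. With two players and two stages, rank feedback is irrelevant as well. For the continuous-bid model, the zero-profit prediction for all four experimental treatments in \cite{GYZ} therefore needs neither pure first-stage bids nor a refinement of beliefs.

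Several questions remain open. We do not know whether rank feedback is irrelevant with more players or more stages. We have not treated noisy reports that are hidden from the player they describe. It would also be interesting to find the largest rent that joint feedback can support, since we make no claim that the rent in Proposition \ref{prop:joint} is maximal.

\appendix

\section{Proofs for Section 3.2}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
The claim is clear for $t=1$. Suppose it holds for $t$. Conditional on $h_t$, the pairs consisting of player $j$'s bid sequence and her new report are independent across $j$. The law of the $j$th pair depends only on $h_t$, the policy and $\beta_j$. Disintegrate this law with respect to the report, measurably in $h_t$, as is possible on standard Borel spaces. The product of the resulting conditional laws is a version of the joint law of the bid sequences given $h_{t+1}$. Each player draws her next bid independently, using only $h_{t+1}$ and her own sequence. This gives the claim for $t+1$.
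\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:last}]
Each $G_j$ is nondecreasing. Let $a=\min_j\essinf Z_j$, and let $J$ be the set of players with an atom at $a$. We first find a player $j$ with $\essinf Z_j=a$ and $G_j(a+)=0$.

If $J$ is empty, take any $j$ with $\essinf Z_j=a$. Since $v_n=0$, we have $G_j(z)\le\Pr[\min_{l\ne j}Z_l\le z]$, which tends to zero as $z\downarrow a$.

If $|J|=k\ge1$, take $j\in J$. The hypothesis at $Z_j=a$ gives $G_j(a+)=G_j(a)$. With positive probability, all the other members of $J$ choose $a$. On that event, total $a$ gives player $j$ the average of the $k$ lowest prizes, while totals decreasing to $a$ give her $v_{n-k+1}$ in the limit. These must be equal, so $v_{n-k+1}=v_n=0$. Almost surely at most $k-1$ of her rivals choose $a$, so $G_j(a+)\le v_{n-k+1}=0$.

Applying the hypothesis along realizations of $Z_j$ that tend to $a$, we obtain
\[
G_j(z)-z\le-a\le0\quad\text{for all }z>a.
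\]
Now fix $i$, and let $z>M:=\esssup Z_i\ge a$. If $i\ne j$, then with total $z$ player $j$ surely beats $i$, and she faces the same $n-2$ other rivals as $i$ does. Hence $G_i(z)\le G_j(z)\le z$, and this also holds if $i=j$. Letting $z\downarrow M$ gives $G_i(Z_i)-Z_i\le M-Z_i$ almost surely. The right side has essential infimum zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:top}]
We use backward induction on $t$. By Lemma \ref{lem:indep}, together with \eqref{eq:opt} and \eqref{eq:mono} for each player, the hypotheses of Lemma \ref{lem:last} hold conditional on almost every $h_T$. This proves the claim for $t=T$.

Suppose the claim holds for $t+1$. By \eqref{eq:opt},
\begin{equation}\label{eq:ih}
\essinf\,\big[V_{t+1}(h',x_{it})\mid h_{t+1}=h'\big]\le0\quad\text{for almost every }h'.
\end{equation}

\emph{Case 1: $t=T-1$.} Condition on $h_t=h$, outside a null set, and let $\bar z$ be the essential supremum of $x_{it}$. For almost every signal $s$, the posterior of $x_{it}$ is concentrated on $[0,\bar z]$. So \eqref{eq:mono} and \eqref{eq:ih} give $V_T((h,s),\bar z)\le0$. The expected prize is nondecreasing in the total, so for $z\le\bar z$,
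\[
V_T((h,s),z)\le V_T((h,s),\bar z)+\bar z-z\le\bar z-z.
\]
Taking expectations conditional on $x_{it}$ gives $W_t(h,x_{it})\le\bar z-x_{it}$ almost surely. The claim follows.

\emph{Case 2: $t\le T-2$.} Write the signal as $(c,r)$, where $c$ is player $i$'s cell and $r$ consists of her message and her rivals' reports. It is enough to prove the claim conditional on almost every pair $(h,c)$. Fix such a pair, and let $\nu$ be the conditional law of $x_{it}$. It is concentrated on scores whose cell is $c$.

Given such a score $z$, the law of $r$ is $\Lambda_z=K_{it}(\cdot\mid h,z)\otimes\gamma$, where $\gamma$ is the law of the rivals' reports given $h$. By Assumption \ref{ass:dom}, $\Lambda_z\le\Lambda:=\rho\otimes\gamma$, which is a finite measure. In particular, $(z,r)$ has a density with respect to $\nu\otimes\Lambda$. So for almost every $r$, the posterior of $z$ is absolutely continuous with respect to $\nu$.

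Suppose, for a contradiction, that $W_t(h,z)\ge2\delta>0$ for $\nu$-almost every $z$. Define
\[
D_r=\{z\ge0:V_{t+1}((h,c,r),z)>\delta\},\qquad N=\{r:\nu(D_r)=1\}.
\]
For almost every $r\in N$, the posterior gives $D_r$ probability one. By \eqref{eq:ih}, $N$ must have probability zero, that is, $\Lambda_z(N)=0$ for $\nu$-almost every $z$. Since $V_{t+1}\le1$, for $\nu$-almost every $z$ we have
\begin{equation}\label{eq:dom}
2\delta\le W_t(h,z)\le\delta+\Lambda\{r\notin N:z\in D_r\}.
\end{equation}
Choose scores $z_k$ that satisfy \eqref{eq:dom} and have $\nu([0,z_k])\to1$. Fix $r\notin N$. If $z_k\in D_r$, then $[0,z_k]\subseteq D_r$ by \eqref{eq:mono}, so $\nu([0,z_k])\le\nu(D_r)<1$. This can hold for only finitely many $k$. As $\Lambda$ is finite, dominated convergence gives $\Lambda\{r\notin N:z_k\in D_r\}\to0$, which contradicts \eqref{eq:dom}.
\end{proof}

\section{Proofs for Section 3.3}

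Let $w(a,b)=\one\{a>b\}+\frac12\one\{a=b\}$ and $g(a,b)=w(a,b)-a$. Then
\begin{equation}\label{eq:g}
g(a,\cdot)\le g(x,\cdot)\ \text{ if }a\ge x+1,\qquad
g(a',\cdot)\ge g(a,\cdot)-(a'-a)\ \text{ if }a'\ge a.
\end{equation}
A \emph{plan} $(x,a,b)$ consists of a first-stage bid, a total to use as leader, and a total to use as laggard. Fix a Nash equilibrium, represented by independent random plans $(X_i,A_i,B_i)$, $i=1,2$. Against player $j$, a plan gives player $i$
\[
\Pi_i(x,a,b)=\E[w(x,X_j)g(a,B_j)]+\E[w(X_j,x)g(b,A_j)].
\]
By \eqref{eq:g}, the cap on second-stage bids can be ignored. So $\Pi_i(x,a,b)\le u_i$ for all $x\in[0,1]$ and all $a,b\ge x$, with equality for almost every equilibrium plan. Also $u_i\ge0$.

Suppose first that one player, say player 2, has $X_2=0$ almost surely. Consider the individual policy that names player 1 the leader with probability $w(x_{11},0)$, whatever player 2 bids. Under this policy, player 1's payoffs against $\beta_2$ are unchanged, and a plan $(x,a,b)$ gives player 2 the payoff $\Pi_2(0,a,b)\le u_2$. The profile is thus an equilibrium with the same payoffs, and these are zero by Theorem \ref{thm:main}. From now on, assume that $\Pr[X_i>0]>0$ for both players.

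\subsection*{Removing ties}

Let $H$ be the average of the distribution functions of $X_1$, $X_2$ and a uniform variable on $[0,1]$. The intervals $I_x=[H(x-),H(x)]$, $x\in[0,1]$, partition $[0,1]$. Setting $\xi(p)=x$ for $p\in I_x$ defines a continuous nondecreasing function $\xi$.

Consider player $i$ in the role of leader and player $j$ in the role of laggard, and write $A=A_i$ and $B=B_j$. Given the plans, draw \emph{positions} $P$ and $Q$ independently and uniformly from $I_{X_i}$ and $I_{X_j}$. We make one exception. If $X_j=0$, draw $Q$ uniformly from the middle third of $I_0$, and if $X_i=0$, draw $P$ uniformly from the two outer thirds. Both $P$ and $Q$ are atomless. Define
\begin{align*}
\phi(p,a)&=\E[\one\{Q<p\}g(a,B)],& L(p)&=\sup_{a\ge\xi(p)}\phi(p,a),\\
\psi(q,b)&=\E[\one\{P>q\}g(b,A)],& R(q)&=\sup_{b\ge\xi(q)}\psi(q,b).
\end{align*}
When both assignments of roles are in use, we write $\phi_i,L_i$ for player $i$'s functions as leader and $\psi_i,R_i$ for her functions as laggard. Let $\bar p_i$ be the essential supremum of her position. It is the same in both roles, because $\Pr[X_i>0]>0$.

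\begin{lemma}\label{lem:ties}
For either assignment of roles, $L$ and $R$ are continuous, and almost surely $\phi(P,A)=L(P)$ and $\psi(Q,B)=R(Q)$. Moreover, $u_i=L_i(\bar p_i)+R_i(\bar p_i)$ for $i=1,2$.
\end{lemma}

\begin{proof}
By the first part of \eqref{eq:g}, the suprema can be restricted to totals at most $2$. Positions are atomless, so $\phi$ and $\psi$ are continuous in the position, uniformly over such totals. Continuity of $L$ and $R$ then follows from the second part of \eqref{eq:g} and the continuity of $\xi$.

Fix $x>0$ and $a,b\ge x$. On $I_x$, the function $S(p)=\phi_i(p,a)+\psi_i(p,b)$ is affine, and at the midpoint it equals $\Pi_i(x,a,b)$. In particular, $L_i+R_i\le u_i$ on $I_x$ whenever $I_x$ is a single point. For any $0<x<1$, both endpoints of $I_x$ are limits of such points. So $S\le L_i+R_i\le u_i$ at the endpoints, and hence $S\le u_i$ on all of $I_x$. For $x=1$ we have $S\le0\le u_i$ directly.

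It follows that if $x>0$ and $\Pi_i(x,a,b)=u_i$, then $S\equiv u_i$ on $I_x$. At every $p\in I_x$, the totals $a$ and $b$ therefore attain $L_i(p)$ and $R_i(p)$, and $L_i(p)+R_i(p)=u_i$. Letting such positions tend to $\bar p_i$ gives the last claim.

It remains to check optimality at $x=0$, when this is an atom of $X_i$. An optimal plan maximizes the two terms of $\Pi_i(0,a,b)$ separately. On the middle third of $I_0$, $\psi_i(q,\cdot)$ equals the second term. On the bottom third $\phi_i(p,\cdot)$ is zero, and on the top third it is twice the first term. So the plan's totals are optimal at all positions that are drawn.
\end{proof}

In the next two lemmas the roles are fixed, and $\bar p$ and $\bar q$ are the essential suprema of $P$ and $Q$. A \emph{leader} $(p,a)$ is a realization of $(P,A)$ outside a null set, so that $p\le\bar p$, $a\ge\xi(p)$ and $\phi(p,a)=L(p)$. A \emph{laggard} $(q,b)$ is defined in the same way. Inequalities between random variables hold almost surely.

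\subsection*{The highest leader}

\begin{lemma}\label{lem:leader}
We have $L(\bar p)\le0$. If $L(\bar p)=0$, then $L\ge0$ on $[0,\bar p]$.
\end{lemma}

\begin{proof}
Let $L_\kappa(p)=L(p)+\kappa\Pr[Q<p]$. We will show that
\begin{equation}\label{eq:claim}
\text{if }p_0\le\bar p,\quad 0\le\kappa\le\xi(p_0)\quad\text{and}\quad L_\kappa(\bar p)>0,\quad\text{then }L_\kappa(p_0)>0.
\end{equation}
Since $L(0)=0$, the case $p_0=\kappa=0$ gives $L(\bar p)\le0$. Now suppose $L(\bar p)=0$ and $p_0\le\bar p$. If $\Pr[Q<\bar p]=0$ or $\xi(p_0)=0$, then clearly $L(p_0)\ge0$. Otherwise, apply \eqref{eq:claim} and let $\kappa\downarrow0$. So it is enough to prove \eqref{eq:claim}.

Suppose that $L_\kappa(p_0)\le0$ and $L_\kappa(\bar p)=2\delta>0$. Let $\tau$ be the largest point of $[p_0,\bar p]$ with $L_\kappa(\tau)=\delta$. Then $\tau<\bar p$, and $L_\kappa>\delta$ on $(\tau,\bar p]$.

Take a leader $(p,a)$ with $p>\tau$. Her total satisfies $a\ge\xi(\tau)\ge\kappa$. Splitting the laggards at position $\tau$ gives
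\begin{equation}\label{eq:lead}
\delta<L_\kappa(p)\le\delta+\Pr[\tau<Q<p,\ B\le a].
\end{equation}
Also $\delta<L_\kappa(p)\le(1+\kappa-a)\Pr[Q<p]$, so $a<1+\kappa-\delta$.

Now take a laggard $(q,b)$ with $\tau<q<\bar p$. The total $1+\kappa-\delta$ exceeds the totals of all the leaders she faces, and hence exceeds $\xi(q)$. It would give her $(\delta-\kappa)\Pr[P>q]$. Her optimal total $b$ ties with probability zero, since otherwise she would raise it slightly. Using $b\ge\kappa$, we get
\begin{equation}\label{eq:beat}
\Pr[P>q,\ A<b]\ge\delta\Pr[P>q]>0.
\end{equation}

Let $m$ be the essential infimum of $A$ on $\{P>\tau\}$. By \eqref{eq:beat}, $B>m$ on $\{\tau<Q<\bar p\}$. So \eqref{eq:lead} fails for $a=m$, and therefore $A>m$ on $\{P>\tau\}$. Fix $\tau'\in(\tau,\bar p)$, and choose $\varepsilon>0$ such that
\[
\Pr[P>\tau,\ A<m+\varepsilon]<\delta\Pr[P>\tau'].
\]
By \eqref{eq:beat}, $B>m+\varepsilon$ on $\{\tau<Q<\tau'\}$.

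Take leaders $(p_k,a_k)$ with $p_k>\tau$ and $a_k\downarrow m$. Since $B>m$ on $\{\tau<Q<\bar p\}$, \eqref{eq:lead} gives $L_\kappa(p_k)\to\delta$. By continuity and the choice of $\tau$, this forces $p_k\to\tau$. For large $k$ we thus have $p_k<\tau'$ and $a_k<m+\varepsilon$. The probability in \eqref{eq:lead} is then zero, a contradiction.
\end{proof}

\subsection*{The highest laggard}

\begin{lemma}\label{lem:laggard}
Suppose that $L\ge0$ on $[0,\bar p]$, and that $\E[g(a,B)]\le0$ for all $a>\xi(\bar q)$. Then $R(\bar q)\le0$.
\end{lemma}

\begin{proof}
Suppose that $R(\bar q)=2\delta>0$. Then $\xi(\bar q)<1$. The second hypothesis, applied to totals just below $1$, gives
\begin{equation}\label{eq:supB}
\esssup B\ge1.
\end{equation}
A laggard $(q,b)$ has $R(q)\le\max\{1-b,0\}$, so $R<\delta$ somewhere in $[0,\bar q]$. Let $\tau$ be the largest point of $[0,\bar q]$ with $R(\tau)=\delta$. Then $\tau<\bar q$, and $R>\delta$ on $(\tau,\bar q]$. Let $m$ be the essential supremum of $B$ on $\{Q>\tau\}$. We have $\xi(\bar q)\le m\le1-\delta$, and so \eqref{eq:supB} implies $\Pr[Q<\tau]>0$.

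\emph{Step 1: $A<1$ on $\{P>\tau\}$.} Suppose that $\eta=\Pr[P>\tau,A\ge1]>0$. A leader $(p,a)$ with $p>\tau$ and $a\ge1$ can have $L(p)\ge0$ only if $a=1$ and $B<1$ on $\{Q<\tau\}$. A laggard $(q,b)$ with $q<\tau$ then gains at least $\eta-(b'-b)$ by moving to any $b'>1$. Hence $b\le1-\eta$. This gives $B\le\max\{m,1-\eta\}$, which contradicts \eqref{eq:supB}.

\emph{Step 2: $A\le m$ on $\{\tau<P<\bar q\}$.} Take a leader $(p,a)$ with $\tau<p<\bar q$ and $a>\xi(\bar q)$. The two hypotheses give
\[
\E[\one\{Q>p\}g(a,B)]=\E[g(a,B)]-L(p)\le0,
\]
and therefore
\begin{equation}\label{eq:few}
\Pr[Q>p,\ B<a]\le a\Pr[Q>p].
\end{equation}
If $a>m$, the left side equals $\Pr[Q>p]>0$. This is impossible, because $a<1$.

\emph{Step 3: the contradiction.} Take a laggard $(q,b)$ with $q>\tau$. Any total $b'\ge b$ is feasible at position $\tau$, so by \eqref{eq:g},
\begin{equation}\label{eq:lag}
\delta\ge\psi(\tau,b')\ge R(q)-(b'-b)+\E[\one\{\tau<P<q\}g(b',A)].
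\end{equation}
By Step 2, the last term is nonnegative for $m<b'\le1$. Letting $b'\downarrow m$ gives
\begin{equation}\label{eq:gap}
\delta<R(q)\le\delta+m-b.
\end{equation}
Thus $B<m$ on $\{Q>\tau\}$. Letting $q\to\bar q$ in \eqref{eq:gap} and using $b\ge\xi(q)$, we also get $m\ge\xi(\bar q)+\delta$.

Since $m<1$, we can now choose $m'\in(\xi(\bar q),m)$ such that
\[
\Pr[Q>p,\ B<m']>m\Pr[Q>p]
\]
at $p=\tau$. By continuity, the same inequality holds for all $p$ in some interval $(\tau,\tau')$ with $\tau<\tau'<\bar q$. Together with Step 2 and \eqref{eq:few}, it implies that $A<m'$ on $\{\tau<P<\tau'\}$.

Take laggards $(q_k,b_k)$ with $q_k>\tau$ and $b_k\uparrow m$. By \eqref{eq:gap}, $R(q_k)\to\delta$, which forces $q_k\to\tau$. For large $k$ we have $q_k<\tau'$ and $m'<b_k<1$. The last term of \eqref{eq:lag} is then nonnegative at $b'=b=b_k$. So $R(q_k)\le\delta$, a contradiction.
\end{proof}

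\begin{proof}[Proof of Theorem \ref{thm:rank}]
Label the players so that $\bar p_1\ge\bar p_2$. Then $R_1(\bar p_1)=0$, so Lemmas \ref{lem:ties} and \ref{lem:leader} give $0\le u_1=L_1(\bar p_1)\le0$. Hence $u_1=0$, and $L_1\ge0$ on $[0,\bar p_1]$.

If $\xi(\bar p_2)<a\le1$, the plan $(a,a,a)$ makes player 1 the leader with probability one. Therefore $\E[g(a,B_2)]\le u_1=0$. The same bound is immediate for $a>1$. Lemma \ref{lem:laggard}, with player 1 as leader, now gives $R_2(\bar p_2)\le0$. Lemma \ref{lem:leader}, with player 2 as leader, gives $L_2(\bar p_2)\le0$. By Lemma \ref{lem:ties}, $u_2\le0$. Thus $u_2=0$ and $\pi=0$.
\end{proof}

\section{Proofs for Section 3.4}

We say that a player \emph{stays} if she bids zero in the current stage.

\begin{proof}[Proof of Proposition \ref{prop:joint}]
The auctioneer either discloses both bids or publishes one of three signals $J$, $S_1$, $S_2$. For $\{i,j\}=\{1,2\}$, the probabilities are as follows.
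\begin{center}
\begin{tabular}{lcccc}
\toprule
First-stage bids $(x_{i1},x_{j1})$ & $J$ & $S_i$ & $S_j$ & Disclosure\\
\midrule
Both in $\{0.5,0.6\}$ & $1$ & $0$ & $0$ & $0$\\
$(0.6,0)$ & $5/12$ & $7/12$ & $0$ & $0$\\
$(0.5,0)$ & $1/4$ & $1/6$ & $0$ & $7/12$\\
$(0,0)$ & $0$ & $1/12$ & $1/12$ & $5/6$\\
Some bid outside $\{0,0.5,0.6\}$ & $0$ & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In stage 1, each player bids $0$, $0.5$ and $0.6$ with probabilities $20/25$, $1/25$ and $4/25$. We refer to this bid as her type. A total above $1$ gives a negative payoff, so we need not consider such totals after $J$ or $S_i$.

\emph{After disclosure.} If the bids are $y\le x$, each player stays with probability $x-y$ and otherwise draws her total uniformly from $(x,1+y]$. This is an equilibrium of the auction with known head starts, and each player's payoff net of sunk bids is $-y$ (\cite{Konrad,Siegel14}; see \cite[Lemma 2]{GYZ}).

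\emph{After $J$.} Type $0$ stays, type $0.6$ draws her total uniformly from $[0.6,0.9]$, and type $0.5$ draws it uniformly from $[0.9,1]$. Each type's payoff is continuous and piecewise linear in her feasible total, with kinks only at $0.6$, $0.9$ and $1$. Bayes' rule gives the following beliefs and payoffs.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccc}
\toprule
 & Belief that the rival & \multicolumn{4}{c}{Payoff from total}\\
Type & has type $(0,\,0.5,\,0.6)$ & Stay & $0.6$ & $0.9$ & $1$\\
\midrule
$0$ & $(0,\frac3{23},\frac{20}{23})$ & $0$ & $-\frac35$ & $-\frac7{230}$ & $0$\\
$0.5$ & $(\frac12,\frac1{10},\frac25)$ & $0$ & $-\frac1{10}$ & $0$ & $0$\\
$0.6$ & $(\frac58,\frac3{40},\frac3{10})$ & $\frac1{40}$ & $\frac1{40}$ & $\frac1{40}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All three types are best responding. Type $0.6$ earns $1/40$, and the others earn zero.

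\emph{After $S_i$.} Player $j$ has type $0$. She assigns probabilities $(0.4,0.04,0.56)$ to the types $(0,0.5,0.6)$ of player $i$. She stays with probability $1/5$ and otherwise draws her total uniformly from $[0,0.4]\cup[0.6,1]$. For player $i$, type $0$ draws her total uniformly from $[0,0.4]$, and type $0.5$ stays. Type $0.6$ stays with probability $2/7$ and otherwise draws her total uniformly from $[0.6,1]$.

The distribution function of player $i$'s total is at most $z$ at every $z\ge0$, with equality on $[0,0.4]\cup[0.6,1]$. So player $j$ is best responding and earns zero. Player $i$'s payoff from total $z$ is $1/10$ at $z=0$, $1/5$ on $(0,0.4]$, $0.6-z$ on $[0.4,0.6]$, and zero on $[0.6,1]$. So her types $0$, $0.5$ and $0.6$ are best responding, and they earn $1/5$, $1/10$ and $0$.

\emph{Stage 1.} On the path of play, disclosure occurs only when some bid is zero, so it yields zero. Type $0.6$ sees $J$ with probability $\frac45\cdot\frac5{12}+\frac15=\frac8{15}$. The bids $0$, $0.5$ and $0.6$ therefore yield, respectively,
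\[
\frac45\cdot\frac1{12}\cdot\frac15=\frac1{75},\qquad
\frac45\cdot\frac16\cdot\frac1{10}=\frac1{75},\qquad
\frac8{15}\cdot\frac1{40}=\frac1{75}.
\]
Any other bid leads to disclosure and yields at most zero.

Every second-stage information set either reveals both bids or has positive probability. The beliefs are thus the limits of the Bayesian beliefs obtained by mixing each strategy with a vanishing uniform tremble. So the assessment is a sequential equilibrium in the sense of \cite{GYZ}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $y_k=\frac12-2^{-k}$ for $k\ge1$. Nothing is ever reported about player 2. If player 1 bids $y_k$ in stage 1, her message is $k-1$ or $k$ with equal probability. Any other bid produces message $0$. After stage 2, the auctioneer answers one question about her score. Following message $m\ge1$, the question is whether the score lies in $\{y_m,1\}$. Following message $0$, it is whether the score equals $1$. This policy is individual. It violates Assumption \ref{ass:dom}, because a dominating measure must give mass at least $1/2$ to every message.

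Player 1 bids $y_k$ with probability $2^{-k}$. If the message is $k$, she stays in stage 2 and finishes with total $\max\{y_k,U\}$, where $U$ is uniform on $[0,2/3]$. If the message is $k-1$, she raises her score to $1$ in stage 2 and then stays. At all other information sets she stays. The answer is thus always yes on the path of play.

Player 2 bids only in stage 3. After a no, she bids uniformly on $[0,1]$. After message $0$ and a yes, she stays. After message $m\ge1$ and a yes, she stays with probability $\frac13+y_m$ and otherwise bids uniformly on $(y_m,2/3]$.

Consider player 2, whose early bids have no effect on the signals or on her rival. After message $0$, player 1's total is $1$. After message $m\ge1$, player 1 has bid $y_m$ with probability $2/3$. The distribution function of her total is then at most $z$ at every $z\ge0$, with equality on $[y_m,2/3]$. So player 2 cannot earn more than zero, and her strategy earns zero.

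Consider player 1. She earns at most zero after a no, and at most zero with a score of $1$. She can therefore earn a positive payoff only by having score $y_m$ after stage 2, following a message $m\ge1$. In that case every positive total in $[y_m,2/3]$ earns $1/3$, and no feasible total earns more. After bidding $y_k$, she can reach this situation if the message is $k$. She cannot if the message is $k-1$, because scores never fall and message $0$ offers no such opportunity. So every bid $y_k$ is worth $1/6$, which her strategy attains, and any other first-stage bid is worth at most zero. The profile is a Nash equilibrium with the stated payoffs.
\end{proof}

\end{document}
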